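# The exact asymptotic complexity of optimization under the r-fold integrated Wiener measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected number of adaptively chosen evaluations needed to minimize a function on the unit interval with average error $\epsilon$. The function follows the $r$-fold integrated Wiener measure, $r\ge1$, conditioned on boundary values with $f'(0)<0<f'(1)$, and the algorithm may decide when to stop. We prove that, as $\epsilon\to0$, the complexity is asymptotic to a constant times $\log(1/\epsilon)^{4/3}$ if $r=1$, and to a constant times $\log(1/\epsilon)^{1/(2r+1)}$ if $r\ge2$. For $r=1$ we find the constant in closed form. For $r\ge2$ it is the mean of an explicit path integral times a deterministic sampling constant. We evaluate the latter for Hermite information, and determine it within a factor $4^{1/(2r+1)}$ for single function or derivative values.

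*Keywords:* Global optimization; Average-case complexity; Integrated Wiener measure

## 1. Introduction

An algorithm for global optimization has to locate a low point of a function and also to rule out lower points elsewhere. We ask how many function or derivative values this takes on average, when the function is distributed according to the conditional $r$-fold integrated Wiener measure. Novak, Ritter and Woźniakowski [16] used this model to study zero-finding, and showed that adaptive stopping matters there.

For optimization with average error $\epsilon$, Wasilkowski [19] gave an upper bound of order $\epsilon^{-1/(r+1/2)}\log(1/\epsilon)^{1/(2r+1)}$. Calvin [6] proved a lower bound of order
$$\log(1/\epsilon)^{1/3}\quad(r=1),\qquad \log(1/\epsilon)^{1/((2r-3)(2r+1))}\quad(r\ge2),$$
and conjectured that some power of $\log(1/\epsilon)$ is an upper bound.

We work in the setting of [6], where $f'(0)<0<f'(1)$ and the cost is the expected number of evaluations. We determine the complexity up to a factor $1+o(1)$. For $r=1$,
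$$\operatorname{comp}(\epsilon)\sim\frac{3\,(3\sqrt3-1)^{1/3}}{4\,\Gamma(1/3)}\,\log(1/\epsilon)^{4/3}, \tag{1.1}$$
where the constant is $0.4515\ldots$. It is attained with function values alone. For $r\ge2$,
$$\operatorname{comp}(\epsilon)\sim\kappa\,E\!\left[\int_0^1\Big(\frac{2}{(f(t)-\min f)^2}\Big)^{1/(2r+1)}dt\right]\log(1/\epsilon)^{1/(2r+1)}, \tag{1.2}$$
where $\kappa$ is the sampling constant defined in (2.1).

Thus the exponent of [6] is multiplied by $4$ for $r=1$ and by $2r-3$ for $r\ge3$. It is already correct for $r=2$, and the conjecture holds for every $r\ge1$. We also show that the normalized number of evaluations has the same limit, as a function of $f$, for every asymptotically optimal family of algorithms.

The closest other work concerns $r=0$. There Calvin [5] proved a lower bound of order $\log(1/\epsilon)\log\log(1/\epsilon)$. Calvin, Hefter and Herzwurm [7] achieved every polynomial rate of convergence. Grill, Valko and Munos [9] reached error $\epsilon$ with probability $1-\epsilon$ using $O(\log^2(1/\epsilon))$ evaluations on average. For smooth Gaussian models, de Freitas, Smola and Zoghi [8] analyzed a branch and bound method at a prescribed confidence level.

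Our elimination procedure is of the kind used in [8,9], and as in [9] its cost is bounded by counting nearly optimal points. Integrals of negative powers of $f-\min f$ appear in [7] and in certified Lipschitz optimization [3,11]. Bounding the error from below by the expected undershoot at one point is taken from [6]. To make the constants agree, we use a preliminary search of negligible cost that estimates $f-\min f$ with small relative error. The same search serves in both bounds.

## 2. Problem formulation

Let $r\ge1$, write $f[t]=(f(t),\dots,f^{(r)}(t))$, and let
$$F=\{f\in C^r([0,1]):f[0]=\mathbf a,\ f[1]=\mathbf b\},\qquad a_1<0<b_1,$$
where $\mathbf a=(a_0,\dots,a_r)$ and $\mathbf b=(b_0,\dots,b_r)$. Let $P$ be the law of the $r$-fold integrated Wiener process started from $\mathbf a$ and conditioned on $f[1]=\mathbf b$. For an interval $I$, let $\mathcal H(I)$ consist of the functions in $W_2^{r+1}(\mathbb R)$ that vanish outside $I$, with norm $\|g\|_{\mathcal H}=\|g^{(r+1)}\|_2$. Then $P$ is Gaussian with Cameron–Martin space $\mathcal H([0,1])$. Put
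$$G(t)=f(t)-\min f,\qquad L=\log(1/\epsilon),\qquad \nu=r+\tfrac12,\qquad \alpha=1/\nu .$$

We treat three types of information. At unit cost, an evaluation at $t$ returns:

- $f(t)$, for type *val*;
- $f^{(j)}(t)$ for one $j\in\{0,\dots,r\}$ chosen by the algorithm, for type *der*;
- the whole vector $f[t]$, for type *Her* (Hermite information).

Type *der* is the model of [6]. An algorithm chooses its evaluations, its almost surely finite number $n(f)$ of steps, and its output $A(f)\in[0,1]$ by Borel functions of the data obtained so far. The complexity is
$$\operatorname{comp}(\epsilon)=\inf\{E\,n(f):\ E\,G(A(f))\le\epsilon\}.$$

For a given type, let $m(T)$ be the least number of evaluations in $(0,T)$ such that $\|g\|_\infty\le\|g\|_{\mathcal H}$ for every $g\in\mathcal H([0,T])$ on which they all vanish. Restriction to subintervals shows that $m$ is superadditive. By Fekete's lemma we may define
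$$\kappa=\lim_{T\to\infty}m(T)/T=\sup_{T>0}m(T)/T. \tag{2.1}$$
Finally, set
$$\varphi=L^{4/3},\quad J=\frac{3\cdot6^{1/3}}{\Gamma(1/3)}\qquad\text{if }r=1,$$
$$\varphi=L^{1/(2r+1)},\quad J=\int_0^1\big(2/G(t)^2\big)^{1/(2r+1)}dt\qquad\text{if }r\ge2 .$$

**Theorem 2.1.** *Let $r\ge1$ and $a_1<0<b_1$, and fix one of the three types of information.*

(i) *As $\epsilon\to0$, $\operatorname{comp}(\epsilon)/\varphi\to\kappa\,EJ\in(0,\infty)$.*

(ii) *For each $\epsilon$, take any algorithm with average error at most $\epsilon$, and let $n_\epsilon$ be its number of evaluations. Then $P(n_\epsilon/\varphi<\kappa J-x)\to0$ for every $x>0$. If $En_\epsilon\sim\operatorname{comp}(\epsilon)$, then $E|n_\epsilon/\varphi-\kappa J|\to0$.*

(iii) *With $\ell_r=\pi^{-1}(\pi(2r+1))^{-1/(2r+1)}$,*
$$\kappa^{\rm Her}=\tfrac14\big((2r+1)(r!)^2\big)^{-1/(2r+1)},\qquad \ell_r\le\kappa^{\rm der}\le\kappa^{\rm val}\le4^{1/(2r+1)}\ell_r .$$
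*If $r=1$, then $\kappa^{\rm der}=\kappa^{\rm val}=\big((3\sqrt3-1)/384\big)^{1/3}$.*

Formulas (1.1) and (1.2) follow. The theorem is proved in Section 3. Before that, we recall the conditional distributions and bound the size of the set of nearly optimal points. Constants $c,C$ depend only on $r,\mathbf a,\mathbf b$, unless a subscript indicates more.

Given adaptively collected data $\mathcal D$, the function $f$ is Gaussian, with the same law as if the realized evaluations had been fixed in advance [18, Chapter 6]. Write $\mu(t)$ and $\sigma(t)$ for its conditional mean and standard deviation. The conditional standard deviation of a linear functional is its norm on the subspace of $\mathcal H([0,1])$ on which all the evaluations vanish.

Suppose that $f[\cdot]$ is known at both ends of $I$. For points of $I$ we may then replace $\mathcal H([0,1])$ by $\mathcal H(I)$. The scaling $g\mapsto x^\nu g(\cdot/x)$ preserves the norm, so
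$$m(|I|s^{-\alpha})\ \text{ is the least number of evaluations inside $I$ that give }\ \sup_I\sigma\le s. \tag{2.2}$$
If there are no evaluations inside $I$, then $\mu$ is the Hermite interpolant of degree at most $2r+1$ on $I$. Scaling and Fernique's theorem give
$$P\big(\sup_I|f-\mu|>K|I|^\nu\,\big|\,\mathcal D\big)\le Ce^{-cK^2}. \tag{2.3}$$

For $h$ a power of $1/2$, an *$h$-cell* is an interval $[ih,(i+1)h)\subset[0,1)$. Let $M(\delta,h)$ be the number of $h$-cells whose closure meets $\{G\le\delta\}$.

**Lemma 2.2.** *If $r=1$, then $(EM(\delta,h)^2)^{1/2}\le C(\delta^{2/3}/h+1)$. If $r\ge2$, then $EJ<\infty$, and there is an integrable random variable $W$ such that $M(\delta,h)\le W(\delta^{0.49}/h+1)$ for all $\delta,h$.*

**Proof.** Let $r=1$. For measurable $\Phi\ge0$ and $\psi\in\mathcal H([0,1])$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$(E\Phi(f))^2\le e^{\|\psi\|_{\mathcal H}^2}\,E\Phi(f+\psi)\,E\Phi(f-\psi). \tag{2.4}$$
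Put $N_k=M(8^{-k},4^{-k})$. Fix $k\ge1$ and write $\delta=8^{-k}$. For a $4^{-k}$-cell $I$ other than the first and last, let $I^*$ be its union with its two neighbors. By scaling a fixed function, choose $\psi_I\in\mathcal H(I^*)$ with $0\le\psi_I\le2\delta$, $\psi_I=2\delta$ on $I$, and $\|\psi_I\|_{\mathcal H}\le C$. Let $\Phi_I=N_k\mathbf 1\{\inf_IG\le\delta\}$.

Adding $\pm\psi_I$ to $f$ changes $G$ by at most $2\delta$, and $M(3\delta,4^{-k})\le4N_{k-1}$. Moreover, if $\Phi_I(f+\psi_I)>0$, then $\inf_If+\delta\le f(t)$ for all $t\notin I^*$, so the first minimizer of $f$ lies in $I^*$. Hence
$$\sum_I\Phi_I(f+\psi_I)\le12N_{k-1},\qquad\sum_I\Phi_I(f-\psi_I)\le16N_{k-1}^2 .$$
Take square roots in (2.4), sum over $I$, and apply Cauchy–Schwarz again. For $x_k=EN_k^2$ this gives $x_k-2x_k^{1/2}\le Cx_{k-1}^{3/4}$, so $(x_k)$ is bounded. For $8^{-k-1}<\delta\le8^{-k}$ we have $M(\delta,h)\le N_k(4^{-k}/h+2)$. The case $\delta>1$ is trivial.

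Let $r\ge2$. If $f'(t)=v>0$, then $t>v/\|f''\|_\infty$, because $f'(0)<0$. Moving left by $v/\|f''\|_\infty$ lowers $f$ by at least $v^2/(2\|f''\|_\infty)$. The case $v<0$ is symmetric, so
$$f'(t)^2\le2\|f''\|_\infty G(t).$$
Let $e_t$ and $s_t$ be the mean and standard deviation of $f'(t)$. Near the endpoints $|e_t|$ is bounded below, and elsewhere $s_t$ is. So the density of $f'(t)$ is bounded on a fixed neighborhood of $0$, uniformly in $t$. It follows that $\sup_tE|f'(t)|^{-0.99}<\infty$. Since $\|f''\|_\infty$ has all moments, Hölder's inequality shows that $W_1=\int_0^1G^{-0.49}dt$ is integrable. As $\alpha\le0.4$, so is $J$.

Let $W_2$ be the number of zeros of $f'$. Rice's formula for Gaussian processes with $C^1$ paths and nondegenerate marginals [2, Theorem 3.2] gives
$$EW_2=\int_0^1E\big(|f''(t)|\,\big|\,f'(t)=0\big)\frac{e^{-e_t^2/(2s_t^2)}}{\sqrt{2\pi}\,s_t}\,dt .$$
The conditional expectation is at most $C(1+|e_t|/s_t)$, so the integrand is bounded. The set $\{G\le\delta\}$ has measure at most $\delta^{0.49}W_1$, and each of its components contains a zero of $f'$. Take $W=W_1+2W_2$. □

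## 3. Proof of Theorem 2.1

We first compute an occupation constant that is needed for $r=1$. Next we describe two searches and derive the lower and upper bounds from them. Part (iii), which implies $0<\kappa<\infty$, is independent of these arguments and is proved last.

### The path near its minimum when r = 1

The next proof uses integrated Brownian motion conditioned to stay positive, a process due to Groeneboom, Jongbloed and Wellner [10]. Splitting a Markov process at a minimum is classical [15]; we give a direct argument. The combination of Airy functions below also occurs in the map-Airy density of [4].

**Lemma 3.1.** *If $r=1$, then, in probability as $u\to\infty$,*
$$\frac1u\int_0^1G^{-2/3}\,\mathbf 1\{G>e^{-u}\}\,dt\to\chi:=\frac{4\cdot3^{1/3}}{\Gamma(1/3)} .$$

**Proof.** *Step 1: the conditioned process.* Let $Y(x)=x\operatorname{Ai}(x^2)-\operatorname{Ai}'(x^2)$. Airy's equation gives
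$$Y'=\operatorname{Ai}(x^2)-2x^2Y,\qquad Y''=(4x^4-6x)Y. \tag{3.1}$$
Thus $e^{2x^3/3}Y(x)=\int_{-\infty}^xe^{2s^3/3}\operatorname{Ai}(s^2)\,ds$. This function is positive, tends to $0$ at $-\infty$, and is asymptotic to $c\sqrt x$ at $+\infty$. Put
$$y(z)=Y(6^{-1/3}z),\qquad H(x,v)=x^{1/6}e^{z^3/9}y(z),\quad\text{where } z=vx^{-1/3},\ x>0 .$$
Then $y''=(z^4/9-z)y$, which is equivalent to $\frac12H_{vv}+vH_x=0$. The function $H$ extends continuously to $x=0$, with $H(0,v)=c\sqrt{v^+}$.

The Doob transform of integrated Brownian motion by $H$ satisfies $dX=V\,dt$ and $dV=dB+(H_v/H)\,dt$. Put $Z=VX^{-1/3}$ and use the clock $d\tau=X^{-2/3}dt$. By Itô's formula,
$$dZ=d\tilde B+(y'/y)(Z)\,d\tau,\qquad d\log X=Z\,d\tau,$$
where $\tilde B$ is a Brownian motion. So $Z$ is a positive recurrent diffusion with stationary density proportional to $y^2$.

To compute its stationary mean $\bar z$, we use [17, §9.11]:
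$$I(\beta):=\int_0^\infty s^{\beta-1}\operatorname{Ai}(s)^2ds=\frac{2\,\Gamma(\beta)}{\sqrt\pi\,12^{(2\beta+5)/6}\,\Gamma(\beta/3+5/6)},\qquad\beta>0.$$
Discard odd terms and integrate by parts, using $(s\operatorname{Ai}^2-\operatorname{Ai}'^{\,2})'=\operatorname{Ai}^2$ in the second integral. This gives
$$\int_{\mathbb R}xY^2dx=\tfrac12I(\tfrac12)=\frac1{12},\qquad\int_{\mathbb R}Y^2dx=4I(\tfrac32)=\frac1{12^{1/3}\Gamma(1/3)} .$$
Therefore $\bar z=\Gamma(1/3)/24^{1/3}=2/\chi$.

*Step 2: a uniform law of large numbers.* Let $\Lambda_\tau=\int_0^\tau Z$. We claim that
$$\sup_{\tau\ge0}\frac{|\Lambda_\tau-\bar z\tau|}{u+\tau}\to0$$
in probability, uniformly over starting points $Z_0\in[0,\sqrt u]$.

By (3.1), $y'/y\le C-z^2/3$ for $z\ge0$. Choose $z_0>0$ such that $y'/y\le-1-z$ for $z\ge z_0$. For starting points in $[0,z_0]$, the claim follows from the ergodic theorem and pathwise comparison with the solutions started at $0$ and $z_0$. For a larger starting point, let $\tau_0$ be the hitting time of $z_0$. Optional stopping gives $E\int_0^{\tau_0}(1+Z)\,d\tau\le\sqrt u$, and the strong Markov property proves the claim.

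Now fix $\gamma'>0$, start from $X=e^{-u}$, and let $T'$ be the first time at which $X=\gamma'$. Since $\log X=-u+\Lambda$, the claim implies
$$\frac1u\int_0^{T'}X^{-2/3}\mathbf 1\{X>e^{-u}\}\,dt\to\frac1{\bar z} \tag{3.2}$$
in probability, uniformly over $Z_0\in[0,\sqrt u]$.

*Step 3: excursions above the running minimum.* Let $P^0$ be the law of $f$ on $[0,\infty)$ without the conditioning at $1$. Fix $s\ge0$ and $\gamma,\gamma',x>0$. For $t\ge s$ put $R(t)=f(t)-\min_{[s,t]}f$. Let $T$ be the first time $t\ge s$ with $H(R(t),f'(t))\ge\gamma$. Let $\xi_1<\xi_1'<\xi_2<\cdots$ be the alternating hitting times of $e^{-u}$ and $0$ by $R$. The events $E_i=\{\xi_i<T<\xi_i'\}$ are disjoint.

On $\{\xi_i<T\}$, the process $H(R,f')$ is a bounded martingale from $\xi_i$ to $T\wedge\xi_i'$. It ends at $\gamma$ or at $0$, because $\xi_i'<\infty$ and $f'(\xi_i')\le0$. Consequently, given the past at $\xi_i$ and the event $E_i$, the pair $(R,f')$ evolves until $T$ as the process of Step 1.

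Let $\mathcal B_u$ be the event that, for some $i$, all of the following hold:

- $E_i$ occurs and $e^{u/3}f'(\xi_i)\in[0,\sqrt u]$;
- the first time $T'\ge\xi_i$ with $R(T')=\gamma'$ satisfies $T'\le T$;
- $\big|u^{-1}\int_{\xi_i}^{T'}R^{-2/3}\mathbf 1\{R>e^{-u}\}\,dt-1/\bar z\big|>x$.

Summing over the disjoint $E_i$ and using (3.2), we get $P^0(\mathcal B_u)\to0$. For $s'<1$, the measure $P$ is absolutely continuous with respect to $P^0$ on paths restricted to $[0,s']$. Hence
$$P(\mathcal B_u\cap\{T\le s'\})\to0. \tag{3.3}$$

*Step 4: the global minimum.* A continuous Gaussian process on an interval whose increments have positive variance has almost surely at most one minimizer [14, Lemma 2.6]. So $f$ has a unique minimizer $t^*\in(0,1)$.

Since $f'(t^*)=0$ and $H(0,0)=0$, almost every $f$ admits rational $s,s',\gamma,\gamma'$ with
$$s<t^*<T\le s'<1,\qquad\max_{[t^*,T]}G>\gamma' . \tag{3.4}$$
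Indeed, choose $s'>t^*$, then $\gamma$ small, then $s$ close to $t^*$, and then $\gamma'$ small.

On the event (3.4), $R=G$ after $t^*$. For large $u$, the first time $\xi>t^*$ with $G(\xi)=e^{-u}$ is a time $\xi_i$ for which $E_i$ occurs. Let $v=f'(\xi)\ge0$. If $v>0$, let $\xi-l$ be the last earlier time at which $f'=v/2$. Then $lv/2\le e^{-u}$. Lévy's modulus of continuity gives $v^2\le C_f\,l\log(2/l)$, so $e^uv^3\le C_f'\,u$. In particular $e^{u/3}v\le\sqrt u$ for large $u$.

The integral of $G^{-2/3}$ over $[T',1]$ is finite and independent of large $u$. There are countably many events (3.4), so (3.3) shows that $[t^*,1]$ contributes $1/\bar z$ to the limit. The process $f(1-\cdot)$ has a law of the same form, so $[0,t^*]$ contributes the same amount. □

### Successive elimination

Let $\rho$ be the power of $1/2$ in $(\epsilon^2/2,\epsilon^2]$, and call the $\rho$-cells *atoms*. They serve to keep the set of possible nodes finite.

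The procedure takes a nonempty union $U$ of atoms, a tolerance $\theta\le1/4$, a number $K$, and thresholds $\delta_0>\dots>\delta_q$. Let $h_k$ be the largest power of $1/2$ with $Kh_k^\nu\le\theta\delta_k/2$. In our applications $\theta$ and $\delta_0$ are fixed, $\delta_q\ge\epsilon^{9/8}$, and $\log L\le K\le C\sqrt L$. Thus $\rho\le h_k<1$ for small $\epsilon$.

Put $U_0=U$. Step $k$, for $0\le k\le q$, *visits* every $h_k$-cell that meets $U_k$, that is, it evaluates $f[\cdot]$ at the endpoints of the cell. On each atom of a visited cell, let $S_k$ equal the value of the cell's Hermite interpolant at the left end of the atom. Let $t_k$ be the first minimizer of $S_k$ on $U_k$, and put
$$U_{k+1}=\{t\in U_k:S_k(t)\le S_k(t_k)+\delta_k\}.$$
The output is $t_q$.

Call step $k$ *accurate* if $|f-S_k|\le\theta\delta_k$ on the visited cells. For small $\epsilon$ this holds whenever $\|f'\|_\infty\le\epsilon^{-1/2}$ and the interpolation error on these cells is at most $Kh_k^\nu$. Write $G_U=f-\inf_Uf$. If steps $0,\dots,k$ are accurate, then
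$$U\cap\{G_U\le(1-2\theta)\delta_k\}\subset U_{k+1}\subset\{G_U\le(1+2\theta)\delta_k\},\qquad G_U(t_k)\le2\theta\delta_k. \tag{3.5}$$
This follows by induction: the first inclusion at the preceding step gives $\inf_{U_k}f=\inf_Uf$, and hence $|S_k(t_k)-\inf_Uf|\le\theta\delta_k$.

From now on fix $\eta\in(0,1/20)$. Limits are taken as $\epsilon\to0$ with $\eta$ fixed. Put
$$\delta_*=\epsilon^{1-\eta}\quad(r=1),\qquad\delta_*=\eta\quad(r\ge2).$$

The *full search* is the procedure with $\theta=1/4$ and $K=C_0\sqrt L$. Its thresholds are $\delta_k=2^{-k}$ if $r=1$ and $\delta_k=2^{-(9/8)^k}$ if $r\ge2$, and $q$ is the first index with $\delta_q\le\epsilon$.

**Lemma 3.2.** *For a suitable $C_0$ and small $\epsilon$, there are an event $\mathcal E$ with $P(\mathcal E^c)\le\epsilon^4$ and a random variable $D_\epsilon$ with the following properties.*

(a) *On $\mathcal E$, the full search on any $U$ returns a point at which $G_U\le\epsilon$.*

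(b) *For $U=[0,1)$, the numbers of visits divided by $\varphi$ are uniformly integrable as $\epsilon\to0$.*

(c) *On $\mathcal E$, if $\inf_UG=0$ and $U\subset\{G\le2\delta_*\}$, there are at most $D_\epsilon$ visits. Moreover, $\limsup ED_\epsilon/\varphi\le C\eta^{1/50}$.*

**Proof.** Let $\mathcal E$ be the event that $\|f'\|_\infty\le\epsilon^{-1/2}$ and that the interpolation error is at most $Kh_k^\nu$ on every $h_k$-cell, for every $k\le q$. There are at most $\epsilon^{-3}$ pairs consisting of a step and a cell. So (2.3) and the Gaussian tail of $\|f'\|_\infty$ give $P(\mathcal E^c)\le\epsilon^4$ if $C_0$ is large. Part (a) follows from (3.5).

Suppose that $\inf_UG=0$ and $U\subset\{G\le x\}$. By (3.5), the number of visits on $\mathcal E$ is at most
$$D(x)=\sum_{k=0}^qM(\min\{x,2\delta_{k-1}\},h_k),\qquad\delta_{-1}=\infty .$$
The event $\mathcal E^c$ contributes at most $\epsilon$ to the expected number of visits. We take $D_\epsilon=D(2\delta_*)$ and apply Lemma 2.2.

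If $r=1$, then $q\le CL$. Hence $(ED(\infty)^2)^{1/2}\le C\varphi$ and
$$ED_\epsilon\le C\sum_{k=0}^q\big(L^{1/3}\min\{1,\delta_*/\delta_k\}^{2/3}+1\big)\le C(\eta\varphi+L).$$
If $r\ge2$, then $q\le C\log L$, $1/h_0\le C\varphi$, and $1/h_k\le C\varphi\,\delta_{k-1}^{-0.45}$ for $k\ge1$. Since $\sum_k\delta_k^{0.02}<\infty$,
$$D(\infty)\le C(1+W)\varphi,\qquad D_\epsilon\le CW(\eta^{0.02}\varphi+\log L).$$
These bounds prove (b) and (c). □

The *pilot search* is the procedure with
$$U=[0,1),\qquad\theta=\eta,\qquad K=\log L,\qquad\delta_k=\eta^{-1}(1+\eta)^{-k},$$
where $q$ is the first index with $\delta_q\le\delta_*$. In what follows, $\delta_k,h_k,U_k,q$ and $t_q$ refer to the pilot.

The pilot is abandoned if its next step would bring the total number of visits above
$$Q=\varphi/\log L .$$
Otherwise it ends by evaluating $f[\cdot]$ at $t_q$ and at all boundary points of $U_1,\dots,U_{q+1}$. The interpolants have bounded degree, so each visit creates at most $C$ boundary points. The pilot therefore makes at most $CQ=o(\varphi)$ evaluations.

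Its nodes cut $(0,1)$ into open intervals. Those outside $U_{q+1}$ are called *pieces*. Each piece lies in one of the sets $B_k=U_k\setminus U_{k+1}$, $0\le k\le q$, and then has length at most $h_k$. Put
$$\lambda_k=\sqrt{2\log(\delta_k/\epsilon)},\qquad\Xi=\sum_{k=1}^q|B_k|\,(\lambda_k/\delta_k)^\alpha .$$
For small $\epsilon$ we have $\eta L\le\lambda_k^2\le3L$ for all $k\le q$.

The pilot *succeeds* if it is not abandoned and all its steps are accurate. In that case (3.5) gives
$$G>(1-2\eta)\delta_k\ \text{ on }B_k\ \ (k\ge0),\qquad G\le(1+4\eta)\delta_k\ \text{ on }B_k\ \ (k\ge1). \tag{3.6}$$

**Lemma 3.3.** *There are random variables $J_\eta$, increasing to $J$ as $\eta\downarrow0$, such that with probability tending to one the pilot succeeds and*
$$(1-C\eta)J_\eta\le\Xi/\varphi\le(1+C\eta)J .$$

**Proof.** A cell has no earlier node in its interior when it is visited. Applying (2.3) to each visit, we see that the probability of an inaccurate step is at most $CQe^{-c\log^2L}+o(1)$, which tends to $0$.

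If $r\ge2$, then $q\le C_\eta$, and at most $C_\eta(\log L)^\alpha=o(Q)$ visits are needed. If $r=1$, an accurate run needs at most $1/h_0+\sum_{k=1}^qM(2\delta_{k-1},h_k)$ visits. By Lemma 2.2 this has mean at most $C_\eta L(\log L)^{2/3}=o(Q)$. So the probability of success tends to one.

Let $r\ge2$. Then $\lambda_k^2/(2L)\to1$ uniformly in $k$. On success, $\bigcup_{k\ge1}B_k$ contains $\{2\eta<G<1/(2\eta)\}\cap[0,1)$. Define $J_\eta$ by restricting the integral $J$ to this set, and use (3.6).

Let $r=1$. By (3.5) and (3.6), $\Xi$ is within a factor $1+O(\eta)$ of the integral of $G^{-2/3}(2\log(G/\epsilon))^{1/3}$ over a set lying between $\{2\delta_*<G\le1\}$ and $\{G>\delta_*/2\}$. The part where $G>1$ is $O(L^{1/3})$.

Map the measure $L^{-1}G^{-2/3}dt$ by $t\mapsto L^{-1}\log(1/G(t))$. By Lemma 3.1, the image gives to $[0,x]$ a mass that tends to $\chi x$ in probability, for each $x>0$. For either of the two bounding sets, the integral divided by $L^{4/3}$ therefore tends in probability to
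$$\chi\int_0^{1-\eta}(2(1-x))^{1/3}dx=(1-\eta^{4/3})J=:J_\eta .\qquad\square$$

### The lower bound

Take any algorithm with average error at most $\epsilon$. Run the pilot, then run the algorithm without regard to the pilot, and finally make one evaluation at its output $A$. Let $\mathcal D$ be all the resulting data, and let $\Delta=E(G(A)\mid\mathcal D)$.

For each piece $I$, let $t_I$ be the first maximizer of $\sigma$ on its closure. These points are determined by $\mathcal D$, and there are at most $CQ$ of them. With probability tending to one, uniformly over algorithms, the conclusions of Lemma 3.3 hold together with
$$\Delta\le\epsilon L,\qquad\mu(t_I)\le f(t_I)+\sigma(t_I)\log L\quad\text{for all }I. \tag{3.7}$$
The first inequality follows from Markov's inequality and the second from a conditional union bound. We work on this event.

We claim that, for small $\epsilon$, every piece $I\subset B_k$ with $k\ge1$ satisfies
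$$\sigma(t_I)\le(1+6\eta)\delta_k/\lambda_k. \tag{3.8}$$
Suppose not. Since $f(t_I)-f(A)\le G(t_I)$, (3.6) and (3.7) give
$$z:=\frac{\mu(t_I)-f(A)}{\sigma(t_I)}\le\frac{1+4\eta}{1+6\eta}\lambda_k+\log L\le(1-\eta)\lambda_k-2 .$$
The value $f(A)$ is part of $\mathcal D$, and $G(A)\ge(f(A)-f(t_I))^+$. With $\zeta$ standard normal, it follows that
$$\Delta\ge\sigma(t_I)\,E(\zeta-z)^+\ge\frac{\delta_k}{\lambda_k}P\big(\zeta\ge(1-\eta)\lambda_k-1\big)\ge\frac{\delta_k\,e^{-(1-\eta)\lambda_k^2/2}}{\sqrt{2\pi}\,\lambda_k}\ge\frac{c\,\epsilon\,e^{\eta^2L/2}}{\sqrt L}.$$
This contradicts (3.7) and proves (3.8).

The pilot has no nodes inside a piece. By (2.1), $m(T)\ge(1-\eta)\kappa T-C_\eta$ for all $T$. Applying (2.2) to (3.8) and summing over the pieces, we get
$$n_\epsilon+1\ge(1-\eta)(1+6\eta)^{-\alpha}\kappa\,\Xi-C_\eta Q .$$
Since $\eta$ is arbitrary, Lemma 3.3 yields the first assertion of (ii).

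By dominated convergence, $E(\kappa J-n_\epsilon/\varphi)^+\to0$. This gives $\liminf\operatorname{comp}(\epsilon)/\varphi\ge\kappa EJ$. It also gives the second assertion of (ii) once (i) is proved.

### The upper bound

For now we allow $f[t]$ to be evaluated at cost $r+1$. This needs justification only for type *val*, which we give at the end. Put $s_k=(1-7\eta)\delta_k/\lambda_k$ and consider the following algorithm.

1. Run the pilot. If it is abandoned, go to stage 4.
2. In each piece $I\subset B_k$, choose $m(|I|s_k^{-\alpha})$ evaluations of the given type that make $\sup_I\sigma\le s_k$. If their total number exceeds $\varphi/\eta$, go to stage 4. Otherwise perform them, and test whether
$$\mu\ge f(t_q)+(1-5\eta)\delta_k\quad\text{on every piece }I\subset B_k,\ 0\le k\le q. \tag{3.9}$$
If the test fails, go to stage 4.
3. Run the full search on $U_{q+1}$ and return its output. If it would make more than $\eta^{1/100}\varphi$ visits, interrupt it and go to stage 4 instead.
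4. Run the full search on $[0,1)$ and return its output.

Let $\mathcal D$ be the data after the evaluations of stage 2, and let $I\subset B_k$ be a piece. Every $g\in\mathcal H(I)$ satisfies $\|g'\|_\infty\le|I|^{\nu-1}\|g\|_{\mathcal H}$, and $|I|^\nu\le\delta_k\le2\lambda_ks_k$. In the conditional $L_2$ metric of $f-\mu$, the interval $I$ can therefore be covered by $1+2\lambda_ks_k/x$ balls of radius $x$. Dudley's entropy bound [1, Theorem 1.3.3] gives
$$E\big(\sup_I|f-\mu|\,\big|\,\mathcal D\big)\le Cs_k\sqrt{\log L}\le\eta\delta_k/2 .$$
By the Borell–TIS inequality [1, Theorem 2.1.1],
$$P\big(\sup_I|f-\mu|>\eta\delta_k/2+x\,\big|\,\mathcal D\big)\le e^{-x^2/(2s_k^2)},\qquad x>0. \tag{3.10}$$

*Error.* If (3.9) holds, then (3.10) implies
$$E\big((f(t_q)-\inf_If)^+\,\big|\,\mathcal D\big)\le\int_0^\infty e^{-((1-6\eta)\delta_k+x)^2/(2s_k^2)}dx\le2s_ke^{-(1+\eta)\lambda_k^2/2}\le\epsilon\,e^{-\eta^2L/2}.$$
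There are at most $CQ$ pieces, and $t_q\in U_{q+1}$. So the expectation of $\inf_{U_{q+1}}G$ over the event that the test is passed is at most $\epsilon$.

On $\mathcal E$, the full search that supplies the output adds at most $\epsilon$ to the error. The event $\mathcal E^c$ contributes at most $2E(\|f\|_\infty\mathbf 1_{\mathcal E^c})\le C\epsilon^2$. The average error is thus at most $3\epsilon$.

*Cost.* Stage 1 costs $o(\varphi)$, and stage 3 costs at most $C\eta^{1/100}\varphi$. By (2.1) and Lemma 3.3, with probability tending to one the number of evaluations chosen in stage 2 is at most
$$\kappa(1-7\eta)^{-\alpha}\big(\Xi+(\eta\lambda_0)^\alpha\big)\le\kappa\varphi\big((1+C\eta)J+C\eta^\alpha\big). \tag{3.11}$$
The number actually performed never exceeds $\varphi/\eta$. Its mean is therefore at most the mean of the right side of (3.11) plus $o(\varphi)$.

Next we bound the probability of reaching stage 4.

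- The pilot fails to succeed with probability $o(1)$.
- By (3.11) and Markov's inequality, the limit in stage 2 is exceeded with probability at most $C\eta+o(1)$.
- On success, $f-f(t_q)\ge(1-4\eta)\delta_k$ on $B_k$. The test can then fail only if $\sup_I|f-\mu|>\eta\delta_k$ for some piece. By (3.10), this has probability at most $CQe^{-\eta^3L/8}=o(1)$.
- On success, Lemma 3.2(c) applies to $U_{q+1}$. So stage 3 is interrupted with probability at most $C\eta^{1/100}+o(1)$.

By Lemma 3.2(b), the upper limit of the mean cost of stage 4, divided by $\varphi$, tends to $0$ with $\eta$. The total mean cost is therefore at most $(\kappa EJ+\omega(\eta)+o(1))\varphi$, where $\omega(\eta)\to0$ as $\eta\to0$.

*Function values only.* Fix $\epsilon$ and $\eta$. The endpoints of the pieces are multiples of $\rho$, so all possible nodes lie in a finite set. Let $\mathbf Y$ list $f[t]$ for the nodes $t\in(0,1)$ in this set. It is a nondegenerate Gaussian vector. The sequence of queries and the output form a Borel function $\Phi(\mathbf Y)$ with finitely many values.

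Form $\mathbf Y_\tau$ by replacing each derivative with a forward difference quotient of step $\tau$. The replacement for $f[t]$ takes $r+1$ function values. As $\tau\to0$, $\mathbf Y_\tau\to\mathbf Y$ almost surely, and the Gaussian laws converge in total variation. Approximate the indicators of the level sets of $\Phi$ by bounded continuous functions in $L_1$ of the law of $\mathbf Y$. This shows that $P(\Phi(\mathbf Y_\tau)\ne\Phi(\mathbf Y))\to0$. The cost is bounded and the error is at most $2\|f\|_\infty$. For small $\tau$, the mean cost thus grows by at most $1$ and the average error by at most $\epsilon$.

For all three types, replace $\epsilon$ by $\epsilon/4$, which changes $\varphi$ by a factor $1+o(1)$. Letting $\eta\to0$ proves (i) and completes (ii).

### The sampling constant

For type *Her*, the largest conditional variance on a gap of length $h$ is $(h/4)^{2r+1}/((2r+1)(r!)^2)$; see [6, Eq. (2.3)] or [16]. Setting it equal to $1$ gives the stated value $\kappa^{\rm Her}=1/h$.

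Clearly $\kappa^{\rm der}\le\kappa^{\rm val}$. To bound $\kappa^{\rm val}$ we use the classical aliasing argument of sampling theory [13]. If $g\in\mathcal H([0,T])$ vanishes on $\mathbb Z$, then $\sum_k\hat g(\omega+2\pi k)=0$ almost everywhere. Let $[\omega]$ denote $\omega$ reduced modulo $2\pi$ to $[-\pi,\pi)$. Then
$$g(t)=\frac1{2\pi}\int_{|\omega|>\pi}\hat g(\omega)\big(e^{i\omega t}-e^{i[\omega]t}\big)d\omega .$$
Cauchy–Schwarz gives $g(t)^2\le4\ell_r^{2r+1}\|g\|_{\mathcal H}^2$. By scaling, $\kappa^{\rm val}\le4^{1/(2r+1)}\ell_r$.

The space $\mathcal H([0,T])$ has codimension $r+1$ in the $T$-periodic Sobolev space. By the min–max principle, the $j$th eigenvalue of its covariance operator is at least $(T/(\pi(j+r+1)))^{2r+2}$. Conditioning on $n$ scalar evaluations subtracts an operator of rank at most $n$, so
$$\int_0^T\sigma^2dt\ge\sum_{j>n}\Big(\frac T{\pi(j+r+1)}\Big)^{2r+2}\ge T\Big(\frac{\ell_rT}{n+r+2}\Big)^{2r+1}.$$
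If $\sigma\le1$, then $n+r+2\ge\ell_rT$. Hence $\kappa^{\rm der}\ge\ell_r$.

It remains to treat $r=1$. Put $v_*=(3\sqrt3-1)/384$ and $w_*=1/\sqrt{12}$, and call $\int(g'')^2$ the *energy* of $g$. On an interval of length $h$, the least energy with increment $a$ and end slopes $p,p'$ is that of a cubic:
$$12a^2/h^3-12a(p+p')/h^2+4(p^2+pp'+p'^2)/h. \tag{3.12}$$
Suppose that $a=0$ and that continuing beyond the interval costs $p'^2/w$, where $w=0$ forces $p'=0$. Minimizing over $p'$ gives total energy $p^2/\Psi(h,w)$, where
$$\Psi(h,w)=\frac{h(h+4w)}{4(h+3w)},\qquad\Psi(1,w_*)=w_*,\qquad\tfrac14\le\Psi_h\le\tfrac13,\qquad0\le\Psi_w\le\tfrac14. \tag{3.13}$$

*Upper bound for $r=1$.* Let $T$ be an integer and take function values at the integers. The iterates of $\Psi(1,\cdot)$ starting from $0$ stay below $w_*$. So the inverse covariance matrix of the two slopes at the ends of a gap is at least
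$$\begin{pmatrix}4+\sqrt{12}&2\\2&4+\sqrt{12}\end{pmatrix}.$$
At position $t\in[0,1]$ in the gap, these slopes contribute $t(1-t)((1-t)p-tp')$ to the Hermite interpolant. With $x=t(1-t)$, we obtain
$$\sigma^2\le\frac{x^3}3+\frac{x^2}{2(2+\sqrt{12})}+\frac{x^2(1-4x)}{2(6+\sqrt{12})}.$$
The coefficients of $x^2$ and $x^3$ on the right are positive, and the value at $x=1/4$ is $v_*$. Thus $\kappa^{\rm val}\le v_*^{1/3}$.

*Lower bound for $r=1$.* Take fewer than $T-3$ evaluations of type *der* in $(0,T)$. We show that $\sigma(t)^2\ge v_*$ for some $t$. By scaling, this gives $\kappa^{\rm der}\ge v_*^{1/3}$. The choice of $t$ is similar in spirit to the comparison with equally spaced points in [12].

List the nodes with multiplicity, adding $0$ and $T$ twice each, as $x_1\le\dots\le x_n$. Since $n<T+1$, we can choose $\beta\in(-1,T-n)$. Let $i$ minimize $\sum_{j\le i}(x_j-j-\beta)$ over $0\le i\le n$. The first summand is negative and the last is positive, so $0<i<n$. Put $t=\beta+i+\frac12$. By minimality, the distances $d_j=x_{i+j}-t$ satisfy
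$$e_k:=\sum_{j=1}^k\big(d_j-j+\tfrac12\big)\ge0,\qquad 0\le k\le n-i .$$
The same holds for the distances $t-x_{i+1-j}$ on the left.

By symmetry, it suffices to construct a function $g$ to the right of $t$ with $g(t)=1$, $g'(t)=0$ and energy at most $1/(2v_*)=45.75\ldots$, such that all evaluations vanish on $g$ and $g=0$ beyond $T$. Move $t$ to the origin, and note that
$$d_{k+1}-d_k=1+e_{k+1}-2e_k+e_{k-1}. \tag{3.14}$$

Let $w_k$ be the largest value of $g'(d_k)^2$ over functions on $[d_k,\infty)$ of energy at most one that vanish at $d_k$, vanish beyond the endpoint, and are annihilated by the evaluations of index greater than $k$. We prove by backward induction that
$$w_k\ge w_*-\tfrac23e_k,\qquad1\le k<n-i. \tag{3.15}$$
This is trivial if $e_k\ge\frac12$. That case includes $k=n-i-1$, because the last gap in (3.14) is zero. Otherwise $h=d_{k+1}-d_k\ge1+e_{k+1}-2e_k>0$.

If node $k+1$ is a function value or the endpoint, then (3.13) and the induction hypothesis give
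$$w_k\ge\Psi(h,w_{k+1})\ge w_*+\tfrac14e_{k+1}-\tfrac23e_k-\tfrac16e_{k+1}\ge w_*-\tfrac23e_k .$$

If node $k+1$ is a derivative value, write $d_{k+2}-d_{k+1}=xh$. Require $g'(d_{k+1})=0$, and $g=0$ from $d_{k+2}$ on. Minimizing over $g(d_{k+1})$ by means of (3.12) gives
$$w_k\ge h\,\frac{1+x^3}{4+x^3}.$$
For $x\ge2/3$ this is at least $0.3(1-2e_k)$. For $x\le2/3$, use $h(2+x)\ge3(1-e_k)$, which follows from (3.14). The quantity $3(1+x^3)/((4+x^3)(2+x))$ is at least $3/10$ on $[0,\frac12]$ and at least $27/88$ on $[\frac12,\frac23]$. Hence $w_k\ge0.3(1-e_k)$. Since $w_*<0.3$, (3.15) follows in both cases.

We now construct $g$. If $d_1\ge2/3$, let $g$ descend from $1$ to $0$ on $[0,d_1]$ with zero end slopes. Its energy is $12/d_1^3\le40.5$.

Otherwise $d_1=\frac12+e_1$ with $e_1<\frac16$, and $d_2-d_1>2/3$ by (3.14). If the first node is a derivative value, keep $g=1$ up to $d_1$ and descend on $[d_1,d_2]$, again with energy at most $40.5$. If it is a function value, (3.12) and (3.15) give a function with energy at most
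$$\frac{12(d+w)}{d^3(d+4w)},\qquad d=\tfrac12+e_1,\quad w=w_*-\tfrac23e_1>0 .$$
The logarithmic derivative of this expression with respect to $e_1$ is
$$\frac1{3(d+w)}-\frac3d+\frac5{3(d+4w)}<0,$$
and the expression equals $1/(2v_*)$ at $e_1=0$. This establishes (iii), and Theorem 2.1 is proved. □
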